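# Linear versus semidefinite capacity-independent formulations for Choquet integrals of k-monotone capacities, k ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compact linear programs of Lesca, Minoux and Perny for Choquet integrals, the constraints and the meaning of the auxiliary variables can be fixed before the capacity is known. We ask how far such *universal* formulations can reach for $d$-additive $k$-monotone capacities on $n$ criteria, and we answer for all fixed $k\ge3$ and $d\ge k$. Compact linear programs are known for $d\le k+1$. Our main result is an exact semidefinite formulation for $d=k+2$, with one variable per Möbius mass and $2^k\binom nk$ matrix inequalities of order $n-k+1$. Its proof rests on a Grothendieck-type inequality for nondecreasing cubic set functions. Both thresholds are sharp among universal formulations, even if a constant-factor error is allowed: size $\exp(n^{\Omega(1)})$ is needed for linear ones when $d\ge k+2$, and for semidefinite ones when $d\ge k+3$. For 4-additive convex capacities ($k=2$), the semidefinite program is within a factor $8/3$ of the Choquet integral. Its exactness in that case is left open.

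**Keywords:** Choquet integral; $k$-monotone capacity; Semidefinite programming; Extended formulations; Grothendieck inequality

## 1. Introduction

This paper studies the optimization of a Choquet integral by a convex program of polynomial size in which only the objective depends on the capacity. We consider maximizing the concave integral of a supermodular set function $v$, which is the same as minimizing the convex integral of the submodular function $-v$.

Lesca, Minoux and Perny [15] obtained compact linear programs (LPs) for cubic supermodular functions and, for $k\ge3$, for functions which are both $(k+1)$-additive and $k$-monotone. Once their auxiliary variables have been introduced for all small subsets, one polyhedron serves a whole class of capacities, and the same values of these variables are optimal for every member of the class. We call such a formulation *universal*. This property is convenient whenever the capacity is subject to revision, as in preference elicitation.

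The construction of [15] stops at degree $k+1$, where the $k$th derivatives of $v$ are nonnegative affine functions. One degree higher they are arbitrary nonnegative quadratic functions on the Boolean cube. Grabisch and Tiwary [10] showed that recognizing the class is then not in NP unless NP = coNP. It is therefore natural to ask where universal compact formulations really end, and whether semidefinite programs (SDPs) go further than linear ones. As far as we know, this question has not been raised.

We answer it for $d$-additive $k$-monotone capacities, for all fixed $k\ge3$ and $d\ge k$:

| Degree | Universal LP | Universal SDP |
|---|---|---|
| $d\le k+1$ | exact, polynomial size [15] | exact, polynomial size |
| $d=k+2$ | size $\exp(n^{\Omega(1)})$ (Theorem 1) | **exact, polynomial size (Theorem 2)** |
| $d\ge k+3$ | size $\exp(n^{\Omega(1)})$ (Theorem 1) | size $\exp(n^{\Omega(1)})$ (Theorem 4) |

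The lower bounds also hold for approximation within any constant factor.

The main contribution is Theorem 2. The usual semidefinite approach, as in the sum-of-squares submodularity of Deza and Hall [7], restricts attention to functions whose derivatives have certificates of nonnegativity. We make no such restriction, and the $k$th derivatives in our class need not have certificates of bounded degree. We show instead that the rounding errors attached to different derivatives can be controlled together.

Grabisch and Tiwary [10] ask whether the core of each individual game with $d\ge k+2$ has a small linear extended formulation. Our lower bounds do not decide this, since the constraints may then depend on the game. Theorem 2 does give a positive answer to the semidefinite version for $d=k+2$ and $k\ge3$.

Section 2 contains the definitions and the standard results that we use. Section 3 shows that universal LPs are noncompact beyond degree $k+1$. Section 4 presents the semidefinite formulation, proves it exact for $k\ge3$, and gives the factor $8/3$ for 4-additive convex capacities. Section 5 shows that universal SDPs are noncompact beyond degree $k+2$.

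## 2. Definitions and basic properties

Let $E=\{1,\dots,n\}$. A set function $v$ with $v(\emptyset)=0$ is identified with the multilinear polynomial
$$v(z)=\sum_{A\ne\emptyset}m(A)\,z_A,\qquad z_A=\prod_{i\in A}z_i,$$
whose coefficients are its *Möbius masses*. It is a *capacity* if it is nondecreasing and $v(E)=1$. A multilinear polynomial which is nonnegative on $\{0,1\}^n$ is nonnegative on $[0,1]^n$, and we simply call it nonnegative. We write $\partial_A$ for the derivative with respect to the variables of $A$, and $\mathbf 1$ for the all-ones vector.

The function $v$ is *$d$-additive* if its degree is at most $d$. It is *$k$-monotone* if $\partial_Av\ge0$ whenever $2\le|A|\le k$ (see [6]). The case $k=2$ is supermodularity, and a supermodular capacity is called *convex*. We denote by $\mathcal M_{d,k}$ the class of $d$-additive $k$-monotone set functions on $E$.

**Property 2.1** (see [6,16]). *The Choquet integral of $x\in[0,1]^n$ is*
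$$C_v(x)=\int_0^1v(\{i:x_i\ge t\})\,dt=\sum_{A\neq\emptyset}m(A)\min_{i\in A}x_i. \tag{1}$$
*Put $g_a(z)=\partial_av(z_1,\dots,z_{a-1},0,\dots,0)$. If $x_1\ge\dots\ge x_n$, then*
$$v(z)=\sum_az_a\,g_a(z),\qquad C_v(x)=\sum_ax_a\,g_a(\mathbf 1). \tag{2}$$

For exact optimization over a bounded solution set, the restriction to $[0,1]^n$ is only a matter of rescaling [15].

A *spectrahedron* is a set defined by linear equations and linear matrix inequalities. Its *size* is the sum of the orders of the matrices. A polyhedron is the case where all orders are 1, so its size is its number of inequalities.

**Definition 1.** A *universal formulation with ratio $\gamma\ge1$* for a class $\mathcal V$ consists of a spectrahedron $Q\subseteq[0,1]^n\times\mathbb R^q$, a map $w:[0,1]^n\to\mathbb R^q$, and an affine function $c_v$ for each $v\in\mathcal V$, such that:

(i) $(x,w(x))\in Q$ and $c_v(x,w(x))=C_v(x)$ for all $x\in[0,1]^n$ and $v\in\mathcal V$;

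(ii) $c_v(x,w')\le\gamma\,C_v(x)$ for all $(x,w')\in Q$ and $v\in\mathcal V$.

It is *exact* if $\gamma=1$, and *linear* if $Q$ is a polyhedron.

This is the model of [2,4], adapted to Choquet integrals. With an exact formulation, one maximizes $C_v$ over a polyhedron or a mixed integer set $X\subseteq[0,1]^n$ by maximizing $c_v$ over $Q$ subject to $x\in X$.

**Remark 1.** Suppose that $\mathcal V$ is convex, that $c_v$ depends linearly on $v$, and that $C_v(x)=\max\{c_v(x,w'):(x,w')\in Q\}$. Then the map $w$ exists automatically. Choose $w(x)$ optimal for some $v_0$ in the relative interior of $\mathcal V$. The difference $C_v(x)-c_v(x,w(x))$ is linear in $v$, nonnegative on $\mathcal V$ and zero at $v_0$, so it vanishes on $\mathcal V$.

We use three classical analytic facts. Expectations and norms of functions on $\{0,1\}^n$ refer to the uniform distribution, and $\langle W,X\rangle=\sum_{i,j}W_{ij}X_{ij}$.

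**Property 2.2** (Bonami's inequality, see [18]). *If $f$ has degree at most $d$ and $t\ge2$, then $\|f\|_t\le t^{d/2}\|f\|_2$.*

**Property 2.3** (Grothendieck's inequality, with a constant below 2 by Krivine [13]). *If $\alpha^TW\beta\le K$ for all $\alpha,\beta\in\{-1,1\}^n$, then $\langle W,X\rangle\le2K\max_iX_{ii}$ for every $X\succeq0$.*

**Property 2.4** (Sheppard's formula, see [18]). *Let $\zeta$ be the vector of signs of a centered Gaussian vector whose covariance matrix $\Gamma$ has unit diagonal. Then $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i\zeta_j=\frac2\pi\arcsin\Gamma_{ij}$.*

In asymptotic statements, $d$, $k$ and $\gamma$ are fixed.

## 3. Universal LP formulations are noncompact beyond degree $k+1$

Both lower bounds start from the same observation. Any polynomial can be turned into a $k$-monotone function by adding Möbius masses on small sets, and cancellations in its derivatives may make these masses small. For a multilinear polynomial $p$, put
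$$M_A=\max_{z\in\{0,1\}^n}|\partial_Ap(z)|,\qquad M(p)=\sum_{1\le|A|\le k}M_A.$$

**Proposition 1.** *Let $d\ge k$, and consider a universal formulation with ratio $\gamma$ for the capacities in $\mathcal M_{d,k}$. Let $p$ have degree at most $d$ and mean zero, and let $\rho\ge2\gamma M(p)$. Then there is an affine function $\ell$, nonnegative on $Q$, such that*
$$\rho-p(z)=\ell(z,w(z))+\sum_{1\le|A|\le k}M_A\,z_A\qquad(z\in\{0,1\}^n). \tag{3}$$

**Proof.** Let $v=p-p(0)+\sum_{1\le|A|\le k}M_Az_A$. For $1\le|A|\le k$ we have $\partial_Av\ge\partial_Ap+M_A\ge0$. Thus $v$ is a nonnegative multiple of a capacity in $\mathcal M_{d,k}$. Let $c_v$ be the same multiple of the objective of that capacity. By (1) and condition (ii), $c_v\le\gamma v(E)$ on $Q$.

Put $\ell=\rho-p(0)-c_v$. Since $C_v(z)=v(z)$ at Boolean points, (3) holds. Any two values of $p$ differ by at most $M=M(p)$, and $p$ has mean zero. Hence $p(\mathbf 1)\le M$ and $v(E)=p(\mathbf 1)-p(0)+M\le2M$. It follows that
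$$\gamma v(E)+p(0)=(\gamma-1)v(E)+p(\mathbf 1)+M\le2\gamma M\le\rho,$$
so $\ell\ge0$ on $Q$. □

We apply this to a random polynomial. Bounding the width of a polyhedron in a random direction by means of hypercontractivity follows Fawzi [8]; see [3,9] for related lower bounds.

**Theorem 1.** *Let $k\ge3$, $d\ge k+2$ and $\gamma\ge1$ be fixed. Every linear universal formulation with ratio $\gamma$ for the capacities in $\mathcal M_{d,k}$ has size*
$$\exp\Big(\Omega\big(n^{(d-k-1)/(d+1)}\big)\Big).$$

**Proof.** Let $n$ be large, and choose $d$ disjoint blocks of $N=\lfloor n/d\rfloor$ elements in $E$. Let $\mathcal H$ be the family of the $N^d$ sets formed by one element of each block. With independent uniform signs $\varepsilon_I$, define
$$p=\sum_{I\in\mathcal H}\varepsilon_I\chi_I,\qquad\chi_I(z)=\prod_{i\in I}(2z_i-1).$$

We first bound $M(p)$. The derivative $\partial_Ap$ vanishes unless $A$ is contained in a member of $\mathcal H$, and there are $\binom djN^j$ such sets of size $j$. For each of them and each Boolean $z$, the number $2^{-j}\partial_Ap(z)$ is a sum of $N^{d-j}$ independent signs. By Hoeffding's inequality, its absolute value exceeds $2\sqrt{nN^{d-j}}$ with probability at most $2e^{-2n}$. There are at most $4^n$ pairs $(A,z)$. So, with probability greater than $1/2$,
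$$2\gamma M(p)\le\rho:=4\gamma\,3^d\sqrt n\,N^{(d+k)/2}. \tag{4}$$

Let $r$ be the size of the formulation. Consider the following nonnegative functions of $z\in\{0,1\}^n$: the slacks of the $r$ inequalities at $(z,w(z))$, and the monomials $z_A$ with $0\le|A|\le k$. Discard those which vanish identically and scale the others to have mean 1. We obtain functions $f_1,\dots,f_{r'}$, with $r'\le r+(n+1)^k$, which do not depend on the signs. Whenever (4) holds, Proposition 1 and Farkas' lemma give
$$\rho-p=\sum_i\lambda_if_i,\qquad\lambda_i\ge0. \tag{5}$$
Taking the mean of (5), and then its inner product with $-p$, we get
$$\sum_i\lambda_i=\rho,\qquad\sum_i\lambda_i\,\mathbb E[-pf_i]=N^d. \tag{6}$$

Put $\Lambda=4r'(\rho+N^d)$ and $t=\ln\Lambda\ge2$. If $\max f_i>\Lambda$, evaluating (5) at a maximizer of $f_i$ gives $\lambda_i\le1/(4r')$. Since $|\mathbb E[pf_i]|\le N^d$, these indices contribute at most $N^d/4$ to the second sum in (6).

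If $\max f_i\le\Lambda$, let $q_i=\sum_{I\in\mathcal H}\mathbb E[f_i\chi_I]\,\chi_I$. Jensen's inequality for the density $f_i$ and Property 2.2 give
$$\|q_i\|_2^2=\mathbb E[f_iq_i]\le\big(\mathbb E[f_i|q_i|^t]\big)^{1/t}\le\Lambda^{1/t}\|q_i\|_t\le e\,t^{d/2}\|q_i\|_2.$$
Thus $\mathbb E[-pf_i]$ is a linear form in the signs $\varepsilon_I$ whose coefficient vector has norm at most $e\,t^{d/2}$. It exceeds $\sqrt{2t}\cdot e\,t^{d/2}$ with probability at most $e^{-t}=1/\Lambda$.

Since $r'/\Lambda<1/2$, there is a choice of signs for which (4) holds and none of these last events occurs. For this choice, (6) yields
$$\tfrac34N^d\le\sqrt2\,e\,\rho\,t^{(d+1)/2}.$$
Hence $t=\Omega(n^{(d-k-1)/(d+1)})$. The result follows because $t\le\ln(r+1)+O(\ln n)$. □

## 4. A compact semidefinite formulation

### 4.1. The formulation $(\mathrm{SDP}_k)$

A *literal* is one of the functions $z_i$ or $1-z_i$. Linear functionals below act on functions on $\{0,1\}^n$, so products are reduced using $z_i^2=z_i$.

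**Definition 2.** A linear functional $L$ on the functions of degree at most $j+2$ is *$j$-positive* if $L(\pi\ell^2)\ge0$ for every product $\pi$ of at most $j$ literals and every affine function $\ell$.

Expectation under any probability distribution is $j$-positive. If $L$ is $j$-positive with $j\ge1$ and $\pi$ is a literal, then $f\mapsto L(\pi f)$ is $(j-1)$-positive.

Assume $n\ge k+2$. Introduce a variable $u_A$ for each $A$ with $1\le|A|\le k+2$, and define $L_u$ by $L_u(1)=1$ and $L_u(z_A)=u_A$. Write $z_0=1$ and, for $T\subseteq S$,
$$\pi_{S,T}=\prod_{i\in T}z_i\prod_{i\in S\setminus T}(1-z_i).$$
The formulation is
$$(\mathrm{SDP}_k)\quad\begin{cases}\text{Maximize }\displaystyle\sum_{1\le|A|\le k+2}m(A)\,u_A\\[2mm] \text{s.t.:}\\ u_{\{i\}}=x_i&(i\in E)\\[1mm] \big[L_u(\pi_{S,T}\,z_iz_j)\big]_{i,j\in\{0\}\cup(E\setminus S)}\succeq0&(|S|=k,\ T\subseteq S).\end{cases}$$

It has $2^k\binom nk$ matrix inequalities of order $n-k+1$. Their total number of entries is $O(n^{k+2})$, the same order as the number of Möbius masses. Constraints of this kind are standard in lift-and-project methods [17,20]. What has to be proved is that they suffice here.

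The matrix inequalities say exactly that $L_u$ is $k$-positive. Indeed, a product of at most $k$ literals is a sum of functions $\pi_{S,T}$ with $|S|=k$, and the variables of $S$ are constant on the support of $\pi_{S,T}$. In particular, they imply $x\in[0,1]^n$.

The point $u_A=\min_{i\in A}x_i$ is feasible, because $L_u$ is then the expectation for the random set $\{i:x_i\ge t\}$ with $t$ uniform in $[0,1]$. By (1), its value is $C_v(x)$. This gives condition (i) of Definition 1. It remains to bound the objective $L_u(v)$ from above.

### 4.2. A Grothendieck-type inequality for nondecreasing cubic functions

Throughout this subsection, $\phi$ is a multilinear polynomial of degree at most 3 whose derivatives $H_b=\partial_b\phi$ are nonnegative. Let $\bar z=\frac12\mathbf 1$, and write
$$H_b(\bar z+\zeta/2)=H_b(\bar z)+(\text{a linear form in }\zeta)+\zeta^TW_b\,\zeta,$$
with $W_b$ symmetric and zero on the diagonal. Put
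$$h=\sum_bH_b,\qquad W=\sum_bW_b,\qquad R=\phi(\mathbf 1)-\phi(0).$$

For a single nonnegative quadratic $H_b$ and a matrix $\Sigma\succeq0$ with unit diagonal, one only has $\langle W_b,\Sigma\rangle\ge-O(\log n)\,H_b(\bar z)$, and the logarithm cannot be removed [1,5]. We obtain a bound independent of $n$ by treating all the $H_b$ at once. The first step is to bound their sum from above.

**Proposition 2.** *For every $X\succeq0$ we have $\langle W,X\rangle\le8R\max_iX_{ii}$.*

**Proof.** A univariate quadratic $q$ which is nonnegative on $[0,1]$ satisfies
$$\int_0^1q=\tfrac14q(0)+\tfrac34q(\tfrac23)\ge\tfrac14q(0).$$
For $z\in[0,1]^n$, apply this to the derivatives in $t$ of $\phi(z+t(\mathbf 1-z))$ and of $-\phi((1-t)z)$. We get
$$\sum_b(1-z_b)H_b(z)\le4\big(\phi(\mathbf 1)-\phi(z)\big),\qquad\sum_bz_bH_b(z)\le4\big(\phi(z)-\phi(0)\big).$$
Adding these gives $0\le h\le4R$ on $[0,1]^n$. For $\zeta\in[-1,1]^n$, the number
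$$\zeta^TW\zeta=\tfrac12\big(h(\bar z+\zeta/2)+h(\bar z-\zeta/2)\big)-h(\bar z)$$
therefore lies in a fixed interval of length $4R$. For sign vectors $\alpha,\beta$, the number $\alpha^TW\beta$ is the difference of its values at $\zeta=(\alpha+\beta)/2$ and $\zeta=(\alpha-\beta)/2$. Hence $\alpha^TW\beta\le4R$, and Property 2.3 applies. □

The next proof uses the sine transform of Krivine [13]. The entrywise sine of a positive semidefinite matrix need not be positive semidefinite. We repair this with a small correction which is *the same for every $b$*, so that Proposition 2 bounds its total cost.

**Proposition 3.** *Suppose that $0\preceq\Sigma_b\preceq\Sigma$ for all $b\in E$, and that $\Sigma_{ii}\le1$ for all $i$. Then*
$$\sum_b\langle W_b,\Sigma_b\rangle\ge-3h(\bar z)-\frac R2. \tag{7}$$

**Proof.** Write $\sin y=y-F(y)+G(y)$, where
$$F(y)=\frac{y^3}{3!}+\frac{y^7}{7!}+\cdots,\qquad G(y)=\frac{y^5}{5!}+\frac{y^9}{9!}+\cdots.$$
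Square brackets denote entrywise application to a matrix. By the Schur product theorem, $0\preceq X\preceq Y$ implies the same inequalities for each entrywise power. It therefore implies $0\preceq F[X]\preceq F[Y]$ and $G[X]\succeq0$.

Let $\theta=\pi/6$, and define
$$\Psi_0=0,\qquad\Psi_{j+1}=F[\theta\Sigma+\Psi_j].$$
By induction, $0\preceq\Psi_j\preceq\Psi_{j+1}$. All diagonal entries remain at most $0.03$, because $\theta+0.03<0.56$ and $F(0.56)<0.0293$. The sequence thus converges to a matrix $\Psi\succeq0$ with
$$\Psi=F[\theta\Sigma+\Psi],\qquad\Psi_{ii}\le0.03.$$

Put $Y_b=\theta\Sigma_b+\Psi$. Since $0\preceq Y_b\preceq\theta\Sigma+\Psi$, we have $F[Y_b]\preceq\Psi$. Consequently
$$\sin[Y_b]=\theta\Sigma_b+\big(\Psi-F[Y_b]\big)+G[Y_b]\succeq0.$$
Raise the diagonal entries of this matrix to 1, which keeps it positive semidefinite. All entries of $Y_b$ are less than $\pi/2$ in absolute value. Property 2.4 therefore provides a random sign vector $\zeta$ with mean zero and $\mathbb E\zeta_i\zeta_j=\frac2\pi(Y_b)_{ij}$ for $i\ne j$. As $W_b$ has zero diagonal,
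$$0\le\mathbb E\,H_b(\bar z+\zeta/2)=H_b(\bar z)+\frac13\langle W_b,\Sigma_b\rangle+\frac2\pi\langle W_b,\Psi\rangle.$$
Sum over $b$ and multiply by 3. By Proposition 2, the last terms add up to $\frac6\pi\langle W,\Psi\rangle\le\frac{1.44}\pi R\le\frac R2$. This gives (7). □

For $s\in[0,1]$, write
$$z^s=(1-s)\mathbf 1+sz.$$

**Proposition 4.** *Let $L$ be 1-positive with $L(1)=1$. Then, for every $s\in[0,1]$,*
$$L\big(\phi(z^s)\big)\ge\phi\big((1-s)\mathbf 1\big)-s^3\Big(h(\bar z)+\frac R6\Big). \tag{8}$$
*Moreover,*
$$L\Big(\int_0^1\phi(z^s)\,ds\Big)\ge\phi(0). \tag{9}$$

**Proof.** By mixing $L$ with the uniform expectation and passing to the limit, we may assume $L(z_b)>0$ for all $b$. Define $\mu^b_i=L(z_bz_i)/L(z_b)$. Taking $\ell=z_i$ and $\ell=1-z_i$ in Definition 2 shows that $\mu^b\in[0,1]^n$. With $L$ applied entrywise, put
$$\Sigma_b=4L\big(z_b(z-\mu^b)(z-\mu^b)^T\big),\qquad\Sigma=4L\big((z-\bar z)(z-\bar z)^T\big).$$
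The matrix $\Sigma$ has unit diagonal. By 1-positivity, $\Sigma_b\succeq0$ and
$$\Sigma-\Sigma_b=4L\big((1-z_b)(z-\bar z)(z-\bar z)^T\big)+4L(z_b)\,(\mu^b-\bar z)(\mu^b-\bar z)^T\succeq0.$$
So Proposition 3 applies to these matrices.

Integrating along a segment gives
$$\phi(z^s)=\phi\big((1-s)\mathbf 1\big)+\sum_bz_b\int_0^sH_b\big((1-s)\mathbf 1+tz\big)\,dt.$$
For $0\le t\le s$, expand the quadratic $H_b$ around the point $\xi=(1-s)\mathbf 1+t\mu^b$, which lies in $[0,1]^n$. The linear term vanishes under $f\mapsto L(z_bf)$. Hence
$$L\Big(z_bH_b\big((1-s)\mathbf 1+tz\big)\Big)=L(z_b)H_b(\xi)+t^2\langle W_b,\Sigma_b\rangle\ge t^2\langle W_b,\Sigma_b\rangle.$$
Summing over $b$, using (7) and integrating over $t$ proves (8).

To prove (9), let $q(t)=h(t\mathbf 1)$. This is the derivative of $\phi(t\mathbf 1)$, and it is a quadratic which is nonnegative on $[0,1]$. We have
$$R=\int_0^1q(t)\,dt,\qquad B:=\int_0^1\phi(t\mathbf 1)\,dt-\phi(0)=\int_0^1(1-t)\,q(t)\,dt.$$
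Simpson's rule is exact for cubics and gives $B=\frac16q(0)+\frac13q(\frac12)$. Therefore $h(\bar z)\le3B$.

The two-point Gauss rule is also exact for cubics. It has weights $\frac12$ and nodes $\frac12\pm\frac1{2\sqrt3}$, and $1-t>\frac15$ at both nodes. Applying it to both integrals gives $R\le5B$.

Integrating (8) over $s$, we conclude that
$$L\Big(\int_0^1\phi(z^s)\,ds\Big)-\phi(0)\ \ge\ B-\frac{h(\bar z)}4-\frac R{24}\ \ge\ \Big(1-\frac34-\frac5{24}\Big)B=\frac B{24}\ \ge\ 0.\qquad\square$$

### 4.3. Exactness: the case of $(k+2)$-additive $k$-monotone $v$, $k\ge3$

Let $\mathcal A_j$ be the set of multilinear polynomials $\phi$ of degree at most $j+2$ such that $\partial_A\phi\ge0$ for $0\le|A|\le j$. Inequality (9) extends to these classes.

**Proposition 5.** *Let $j\ge1$, let $\phi\in\mathcal A_j$, and let $L$ be $j$-positive. Then*
$$L\Big(\int_0^1\phi(z^s)\,ds\Big)\ge0\qquad\text{and}\qquad L\Big(\int_0^1(1-s)\,\phi(z^s)\,ds\Big)\ge0.$$

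**Proof.** For a given $j$, the first inequality, stated for all of $\mathcal A_j$, implies the second. Indeed, for $\tau\in[0,1]$ the polynomial $\phi(z^\tau)$ belongs to $\mathcal A_j$, and $(z^s)^\tau=z^{s\tau}$. Hence $L(\int_0^\tau\phi(z^s)\,ds)\ge0$, and it suffices to integrate over $\tau$.

We prove the first inequality by induction on $j$. For $j=1$, add a small positive multiple of the uniform expectation to $L$, normalize, and apply (9). Since $\phi(0)\ge0$, the inequality follows in the limit.

For $j\ge2$, write
$$\phi(z)=\phi(0)+\sum_bz_b\,\psi_b(z),\qquad\psi_b(z)=\int_0^1(\partial_b\phi)(tz)\,dt.$$
Each $\psi_b$ belongs to $\mathcal A_{j-1}$. The $b$th coordinate of $z^s$ is $z_b+(1-s)(1-z_b)$, so
$$\int_0^1\phi(z^s)\,ds=\phi(0)+\sum_bz_b\int_0^1\psi_b(z^s)\,ds+\sum_b(1-z_b)\int_0^1(1-s)\,\psi_b(z^s)\,ds.$$
The functionals $f\mapsto L(z_bf)$ and $f\mapsto L((1-z_b)f)$ are $(j-1)$-positive. By the induction hypothesis, $L$ is nonnegative on each term of the two sums. It is also nonnegative on the constant $\phi(0)$. □

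We can now prove the main result.

**Theorem 2.** *Let $k\ge3$ and $n\ge k+2$. For every $v\in\mathcal M_{k+2,k}$ and every $x\in[0,1]^n$, the optimal value of $(\mathrm{SDP}_k)$ is $C_v(x)$, and it is attained at $u_A=\min_{i\in A}x_i$. Thus $(\mathrm{SDP}_k)$ is an exact universal formulation for $\mathcal M_{k+2,k}$, of size $2^k\binom nk(n-k+1)$.*

**Proof.** Renumber $E$ so that $x_1\ge\dots\ge x_n$, and let $u$ be feasible. The polynomials $g_a$ of Property 2.1 satisfy
$$g_a(\mathbf 1)-g_a(z)=\sum_{b<a}(1-z_b)\int_0^1(\partial_bg_a)(z^s)\,ds.$$
By (2), it follows that
$$C_v(x)-L_u(v)=\sum_{b<a}L_u\Big(z_a(1-z_b)\int_0^1(\partial_bg_a)(z^s)\,ds\Big). \tag{10}$$
The polynomial $\partial_bg_a$ is obtained from $\partial_{\{a,b\}}v$ by setting some variables to zero, so it belongs to $\mathcal A_{k-2}$. The functional $f\mapsto L_u(z_a(1-z_b)f)$ is $(k-2)$-positive. Since $k-2\ge1$, Proposition 5 shows that every term of (10) is nonnegative. Hence $L_u(v)\le C_v(x)$. Attainment was shown in Section 4.1. □

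Recall that the *core* of $v$ is the set of vectors $y$ with $y^T\mathbf 1=v(E)$ and $y^Tz\ge v(z)$ for all $z\in\{0,1\}^n$.

**Corollary 1.** *Let $k\ge3$, $n\ge k+2$ and $v\in\mathcal M_{k+2,k}$. A vector $y$ with $y^T\mathbf 1=v(E)$ belongs to the core of $v$ if and only if*
$$y^Tz-v(z)=\sum_{|S|=k}\ \sum_{T\subseteq S}\pi_{S,T}(z)\,q_{S,T}(z)\qquad\text{on }\{0,1\}^n, \tag{11}$$
*where each $q_{S,T}$ is a sum of squares of affine functions of the variables outside $S$. In particular, for fixed $k$, the core is a projection of a spectrahedron of size $O(n^{k+1})$.*

**Proof.** Sufficiency is clear. If $y$ is in the core, then $y^Tx\ge C_v(x)$ on $[0,1]^n$ by (1). By Theorem 2, the affine function $u\mapsto L_u(y^Tz-v)$ is nonnegative wherever the matrix inequalities hold. The uniform expectation makes all the matrices positive definite. Semidefinite duality therefore writes this affine function as a nonnegative constant plus a sum of inner products of these matrices with positive semidefinite matrices. Substituting $u_A=z_A$ gives (11), since the constant can be absorbed using $\sum_{T\subseteq S}\pi_{S,T}=1$. □

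**Example 1.** Fix $S$ with $|S|=k$, and let $q$ be any nonnegative quadratic in the variables outside $S$. Take $p=z_Sq$ and, with the notation of Section 3,
$$v=p+\sum_{1\le|A|\le k,\ A\ne S}M_A\,z_A.$$
Then $v\in\mathcal M_{k+2,k}$ and $\partial_Sv=q$. There are such $q$ for which every representation as a sum of squares on the cube has degree $\Omega(n)$ [11]. For $k\ge3$, Theorem 2 nevertheless applies to $v$.

**Remark 2.** Identity (10) also recovers the linear case of [15]. A nonnegative affine function is a nonnegative combination of literals and 1. By induction, using $\phi=\phi(0)+\sum_bz_b\psi_b$, a member of $\mathcal A_j$ of degree at most $j+1$ is a nonnegative combination of products of at most $j+1$ literals. For $v\in\mathcal M_{k+1,k}$, this applies to each integral in (10), with $j=k-2$. The linear inequalities $L_u(\pi)\ge0$, over all products $\pi$ of at most $k+1$ literals, therefore give an exact universal formulation for $\mathcal M_{k+1,k}$.

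### 4.4. The case of 4-additive convex capacities

For $k=2$ the proof of Theorem 2 does not apply, since it would need Proposition 5 with $j=0$. Inequality (8) still gives a guarantee independent of $n$.

**Theorem 3.** *For every 4-additive convex capacity $v$ on $n\ge4$ criteria and every $x\in[0,1]^n$, the optimal value of $(\mathrm{SDP}_2)$ lies between $C_v(x)$ and $\frac83C_v(x)$.*

**Proof.** In the setting of Proposition 4, Simpson's rule gives $R\ge\frac23h(\bar z)$. Taking $s=1$ in (8), we obtain $L(\phi)\ge\phi(0)-\frac53R$.

Now let $g$ be nondecreasing of degree at most 3, and apply this to $\phi(z)=-g(\mathbf 1-z)$. The substitution $z\mapsto\mathbf 1-z$ preserves 1-positivity. By homogeneity and continuity, every 1-positive $L$ thus satisfies
$$L(g)\le L(1)\Big(g(\mathbf 1)+\tfrac53\big(g(\mathbf 1)-g(0)\big)\Big).$$

Assume $x_1\ge\dots\ge x_n$ and let $u$ be feasible. Each $g_a$ is nondecreasing of degree at most 3, with $g_a(0)=v(\{a\})\ge0$. The functional $f\mapsto L_u(z_af)$ is 1-positive. Hence, by (2),
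$$L_u(v)=\sum_aL_u(z_ag_a)\le\tfrac83\sum_ax_a\,g_a(\mathbf 1)=\tfrac83C_v(x).$$
The lower bound was shown in Section 4.1. □

## 5. Universal SDP formulations are noncompact beyond degree $k+2$

We now show that the degree in Theorem 2 cannot be increased, by a reduction from parity equations. A *system* on $N$ variables is a list of equations $\sigma_i\sigma_j\sigma_l=\varepsilon$, with $i,j,l$ distinct and $\varepsilon=\pm1$. For $\sigma\in\{-1,1\}^N$, let $\mathrm{val}(\sigma)$ be the fraction of satisfied equations.

We use the following bound, which strengthens earlier results of Lee, Raghavendra and Steurer [14] and of Kothari and Lin [12].

**Property 5.1** (Pelleriti and Pokutta [19, Main Theorem 3(i)]). *Let $\frac12<\alpha\le\beta<1$. There is $\kappa>0$ such that the following holds for every large multiple $N$ of 3. Let $P$ be a spectrahedron containing a point $P_\sigma$ for each $\sigma\in\{-1,1\}^N$. Suppose that each system has an affine objective equal to $\mathrm{val}(\sigma)$ at every $P_\sigma$, and that this objective is at most $\beta$ on $P$ whenever $\max_\sigma\mathrm{val}(\sigma)\le\alpha$. Then $P$ has size at least $e^{\kappa N}$.*

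**Theorem 4.** *Let $k\ge3$, $d\ge k+3$ and $\gamma\ge1$ be fixed. Every universal formulation with ratio $\gamma$ for the capacities in $\mathcal M_{d,k}$ has size*
$$\exp\Big(\Omega\big(n^{2/((k+1)(k+2))}\big)\Big).$$

**Proof.** Since the classes grow with $d$, we may take $d=k+3$. Put
$$\tau=\binom d3,\qquad\nu=\binom{d-1}2,\qquad\delta=\frac1{36\,\gamma\,3^d}.$$
Let $N$ be the largest multiple of 3 with $dN^\nu\le n$. We place one copy of a system on each triple of $d$ blocks. Differentiating in at most $k$ blocks will then leave one copy untouched.

*The trilinear form of a system.* Consider a system with $\max\mathrm{val}\le\frac12+\delta$, and let $\Phi=2\,\mathrm{val}-1$. This is an odd multilinear cubic form, so $|\Phi|\le2\delta$ on $[-1,1]^N$.

A *random equation* is a uniformly chosen equation with its variables $i_1,i_2,i_3$ in uniformly random order. The trilinear form
$$\tilde\Phi(\sigma,\sigma',\sigma'')=\mathbb E\big[\varepsilon\,\sigma_{i_1}\sigma'_{i_2}\sigma''_{i_3}\big]$$
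is symmetric and equals $\Phi$ on the diagonal. With independent uniform signs $\eta_1,\eta_2,\eta_3$, polarization gives
$$\tilde\Phi(\sigma,\sigma',\sigma'')=\frac{27}6\,\mathbb E\Big[\eta_1\eta_2\eta_3\,\Phi\Big(\frac{\eta_1\sigma+\eta_2\sigma'+\eta_3\sigma''}3\Big)\Big].$$
Hence $|\tilde\Phi|\le9\delta$ on sign vectors.

*The polynomial $p$.* Let $\mathcal T$ be the family of the $\tau$ three-element subsets of $\{1,\dots,d\}$. Choose disjoint blocks $E_1,\dots,E_d\subseteq E$, each of size $N^\nu$. Identify $E_j$ with the set of maps from $\{T\in\mathcal T:j\in T\}$ to $\{1,\dots,N\}$.

For each $T\in\mathcal T$, draw an independent random equation $e_T$, with right-hand side $\varepsilon_T$. Assign its three variables, in order, to the three elements of $T$. The variables assigned to $j$ then define an element $a_j\in E_j$. Put
$$p(z)=\mathbb E\Big[\prod_{T\in\mathcal T}\varepsilon_T\prod_{j=1}^d(2z_{a_j}-1)\Big].$$
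This polynomial has degree at most $d$ and mean zero.

*The bound on $M(p)$.* The derivative $\partial_Ap$ vanishes unless $A$ consists of one element of $E_j$ for each $j$ in some set $J$. In that case, $\partial_Ap(z)$ is the expectation of
$$2^{|J|}\cdot\mathbb I\big[\{a_j:j\in J\}=A\big]\cdot\prod_T\varepsilon_T\prod_{j\notin J}(2z_{a_j}-1).$$
If $|J|\le k$, some $T\in\mathcal T$ is disjoint from $J$. Condition on all the equations except $e_T$. The indicator is then fixed. For Boolean $z$, the conditional expectation of the product of signs is $\pm\tilde\Phi(\sigma,\sigma',\sigma'')$ for some sign vectors $\sigma,\sigma',\sigma''$. Therefore
$$M_A\le2^{|J|}\cdot9\delta\cdot\Pr\big[\{a_j:j\in J\}=A\big].$$
Summing over $A$ and $J$ gives $M(p)\le3^d\cdot9\delta$. Proposition 1 thus applies with $\rho=\frac12$.

*Recovering the value of the system.* For an assignment $\sigma$, define $z(\sigma)\in\{0,1\}^n$ by
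$$2z_a(\sigma)-1=\prod_{T\ni j}\sigma_{a(T)}\qquad(a\in E_j),$$
and $z_a(\sigma)=0$ outside the blocks. This map does not depend on the system. Let $\eta_T=1$ if $\sigma$ satisfies $e_T$, and $\eta_T=-1$ otherwise. Then
$$p(z(\sigma))=\mathbb E\prod_T\eta_T,\qquad\mathbb E\,\eta_T=\Phi(\sigma).$$
Define
$$U(\sigma)=\mathbb E\Big[\prod_T\eta_T-1+\sum_T(1-\eta_T)\Big].$$
For fixed equations, the bracket is nonnegative and depends on at most $3\tau$ coordinates of $\sigma$. So $U$ is a nonnegative combination of indicators of partial assignments to at most $3\tau$ variables. Moreover,
$$2\tau\Big(1-\frac1{4\tau}-\mathrm{val}(\sigma)\Big)=\Big(\frac12-p(z(\sigma))\Big)+U(\sigma). \tag{12}$$

*The resulting spectrahedron.* Let $r$ be the size of $Q$. Form the point $P_\sigma$ from three groups of coordinates:

- the point $(z(\sigma),w(z(\sigma)))$ of $Q$;
- the monomials $z_A(\sigma)$ with $1\le|A|\le k$;
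- the indicators of all partial assignments to at most $3\tau$ variables.

Let $P$ be the part of the affine hull of the points $P_\sigma$ where the first group lies in $Q$ and the other two groups are nonnegative. This is a spectrahedron of size $r+n^{O(1)}$, independent of the system. For every system, $\mathrm{val}$ is an affine function of the third group, and we take this function as the objective.

Suppose $\max\mathrm{val}\le\frac12+\delta$. By (3), the right-hand side of (12) is the value at $P_\sigma$ of an affine function which is nonnegative on $P$. Both sides of (12) are affine and agree at all the $P_\sigma$, so they agree on $P$. The objective is therefore at most $1-\frac1{4\tau}$ on $P$.

Property 5.1 now gives $r+n^{O(1)}\ge e^{\kappa N}$. Since $N=\Omega(n^{1/\nu})$ and $\nu=(k+1)(k+2)/2$, the theorem follows. □

## 6. Conclusions

For every fixed $k\ge3$, we have determined which $d$-additive $k$-monotone classes admit a compact formulation with capacity-independent constraints, in the sense of Definition 1. Linear programs reach exactly degree $k+1$, so the class identified in [15] is the last one for them. Semidefinite programs reach exactly degree $k+2$. Beyond these thresholds, no universal formulation of polynomial size achieves a constant ratio.

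Two questions remain open. The first is whether 4-additive convex capacities have an exact compact universal SDP; we have only proved the ratio $8/3$. The second concerns the true exponents in Theorems 1 and 4, for which we have no matching upper bounds. We have not tested the practical efficiency of $(\mathrm{SDP}_k)$.
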